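# A Frequency-Domain Fundamental Lemma with a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-response data are noisy and cover finitely many frequencies, whereas stability depends on all frequencies. We determine how much noise such data can tolerate when the order $n$ is the only restriction on the systems that explain them. Consider a possibly unstable multivariable plant without poles on the unit circle, and let $\sigma$ be the smallest Hankel singular value of its stable and unstable parts. If the error per sample is at most $\kappa\sigma/2$ with $\kappa<1$, then $O(n/(1-\kappa)^2)$ samples, placed according to the poles of the plant, confine all consistent systems to a uniform band, and one controller stabilizes them all. If the error bound exceeds $\sigma/2$, no finite set of samples below the Nyquist frequency guarantees such a band or a common linear time-invariant controller. For stable plants with $\sigma$ above twelve times the error bound, we also give an adaptive experiment that needs no knowledge of the poles. It stops with a guaranteed $H_\infty$ error after $O(n^2\log(2n)(L+\log(n/\delta)))$ samples, where $\delta$ is the stability margin and $L$ is the horizon on which all modes rise above the noise.

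## I. Introduction

A measured frequency response function (FRF) is a finite list of inexact numbers. The Nyquist criterion and the small-gain theorem, on the other hand, concern every frequency. Each controller designed from an FRF therefore relies on an assumption about what happens between the samples. That assumption is least plausible for lightly damped plants, where a whole resonance fits between two measured frequencies.

Willems' fundamental lemma [1] suggests that knowledge of the order could replace this assumption. Its frequency-domain version, due to Meijer, Nouwens, Dolk and Heemels [2] (see also [3]), recovers the trajectories of a possibly unstable system from a number of frequencies that does not depend on damping. This result has since been used for predictive control [4]. It requires exact data, however, and it leaves open whether few frequencies still suffice in the presence of noise.

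Existing results address parts of this question. The robust fundamental lemma of [5] and the noise limits of [6], [7] concern time-domain state measurements. Uniform FRF error bounds use a stability margin and a gain or smoothness bound [8]–[10]. The recent synthesis method of [11] assumes that the FRF stays within the linear interpolation of neighbouring uncertainty sets. Pointwise bounds for noisy Loewner interpolation are given in [12]. For adaptive frequency sampling, [13] stops on the basis of error indicators and test samples. Finally, it is classical that nondegenerate best rational approximations are well behaved under discretization [14], but this is a qualitative statement.

In this paper, we prove a sampling inequality for systems whose poles are unknown (Section III-B). We use it to show that the noise limit is exactly half the smallest Hankel singular value, and that $O(n)$ frequencies computed from the poles of the plant attain any fixed fraction of this limit (Section III-C). We then compute the frequencies from an inaccurate model or, for stable plants and smaller noise, from the measurements alone (Section III-D). Section IV contains a least-squares reconstruction, a result for unknown order and an example. Section V concludes the paper, and the proofs are in the Appendix.

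We rely on several classical tools: orthonormal bases generated by an all-pass function [15], Clark's quadrature [16], a rational Bernstein inequality [17], and Glover's results on approximation and robust stabilization [18], [19]. Quadrature was used to approximate Hankel singular values from FRF samples in [20]. The new step is to control all systems of order $n$ simultaneously, wherever their poles lie, with constants that depend only on the ratio of the noise to $\sigma$.

**Notation.** The unit circle is $\mathbb T$, and $j=\sqrt{-1}$. We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|$ for the norm of $L^2(\mathbb T,d\omega/2\pi)$, and $\|\cdot\|_\infty$ for the supremum on $\mathbb T$. The space $H^2$ is spanned by $z^k$, $k\ge0$, and $P_+$, $P_-$ project onto $H^2$, $(H^2)^\perp$. The orthogonal projection onto a subspace $E$ is $P_E$. Vector-valued functions are rows. A *system* is a real, proper, rational $p\times m$ matrix, and its *order* is its McMillan degree. The systems of order at most $n$ form the set $\mathcal S_n$. The letters $C$ and $c$ denote positive absolute constants.

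## II. Problem statement

Let the plant $G$ have order $n\ge1$ and no poles on $\mathbb T$. At finitely many frequencies $\omega_k\in[0,\pi)$, we are given matrices $U_k$ and $Y_k$, with one column per experiment, such that

$$|U_k|\le1,\qquad |Y_k-G(z_k)U_k|\le\varepsilon,\qquad z_k=e^{j\omega_k}. \tag{1}$$

Data at frequency zero are real. We append the conjugate triples $(\bar z_k,\bar U_k,\bar Y_k)$ and let $k$ run over the enlarged list. If $U_k=I$ for all $k$, we speak of *FRF measurements*.

The inputs are collectively persistently exciting (CPE) of order $L$ if no nonzero polynomial row $P$ of degree below $L$ satisfies $P(z_k)U_k=0$ for all $k$.

**Lemma 1** ([2, Theorem 1]). *If $\varepsilon=0$ and the inputs are CPE of order $L+n$, then the length-$L$ trajectories of a minimal realization of $G$ are exactly the sequences*

$$\begin{bmatrix}u_t\\y_t\end{bmatrix}=\operatorname{Re}\sum_k z_k^t\begin{bmatrix}U_k\\Y_k\end{bmatrix}g_k,\qquad 0\le t<L,$$

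*with arbitrary complex columns $g_k$.*

For $\varepsilon>0$, we follow the informativity approach [21] and consider all explanations of the data.

**Definition 1.** The *consistent set* $\mathcal C$ contains all $G'\in\mathcal S_n$ that have no pole at any $z_k$ and satisfy (1).

A member of $\mathcal C$ may be unstable, and it may have poles on $\mathbb T$ between the samples. We ask when $\mathcal C$ is nevertheless uniformly close to $G$, and when one linear time-invariant (LTI) controller stabilizes all of $\mathcal C$.

The answer involves the Hankel operators

$$H^s_Gx=P_-(xG),\quad x\in H^2,\qquad H^u_Gx=P_+(xG),\quad x\in(H^2)^\perp.$$

By Kronecker's theorem [22], their ranks are the numbers $n_s$ and $n_u$ of stable and unstable poles. Together they have $n$ nonzero singular values, the *Hankel singular values* of $G$. We denote the smallest by $\sigma(G)$.

Both operators have norm at most $\|G\|_\infty$, so a perturbation smaller than $\sigma(G)$ lowers neither rank. Hence, if $G'\in\mathcal S_n$ and $\|G-G'\|_\infty<\sigma(G)$, then

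$$G'\text{ has order }n,\quad G'\text{ has }n_u\text{ unstable poles},\quad \sigma(G')\ge\sigma(G)-\|G-G'\|_\infty. \tag{2}$$

## III. Main results

### A. Quantitative collective persistence of excitation

Let $\lambda_1,\dots,\lambda_n$ be the poles of $G$. Put $a_i=\lambda_i$ if $|\lambda_i|<1$, and $a_i=1/\bar\lambda_i$ otherwise. Define

$$d(z)=\prod_i(1-\bar a_iz),\qquad b(z)=\frac{\prod_i(z-a_i)}{d(z)},\qquad \tau_G(\zeta)=\sum_i\frac{1-|a_i|^2}{|\zeta-a_i|^2}.$$

The *delay* $\tau=\tau_G$ is the derivative of $\arg b(e^{j\omega})$, and its mean over $\mathbb T$ is $n$. Let

$$\mathcal K_r=\{P/d^r:\ P\text{ is a polynomial of degree below }rn\}=H^2\ominus b^rH^2.$$

**Definition 2.** The inputs are *$(r,\rho)$-exciting for $G$* if there are weights $w_k\ge0$ such that

$$\sum_kw_k|f(z_k)U_k|^2\ge\|f\|^2,\qquad \sum_kw_k|x(z_k)|^2\le\rho^2\|x\|^2 \tag{3}$$

for all $f\in\mathcal K_{r+1}^m$ and $x\in\mathcal K_r^p$.

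A finite $\rho$ exists exactly when the inputs are CPE of order $L+n$ with $L=rn$. Thus Definition 2 quantifies the hypothesis of Lemma 1, and it allows arbitrary input directions. For FRF measurements, $\rho$ can be made equal or close to one.

**Lemma 2.** *Let $R\ge2$ be an integer.*

*(a) The set*

$$Z_R(G)=\{z\in\mathbb T:\ b(z)^R=-b(-1)^R\}$$

*corresponds to $\lceil Rn/2\rceil$ frequencies in $[0,\pi)$. FRF measurements on this set are $(R-1,1)$-exciting for $G$.*

*(b) Let $\nu(\zeta)=\sum_i|\zeta-a_i|^{-1}$ and $h\le c$. If every $\zeta\in\mathbb T$ is within $h/(R\nu(\zeta))$ of some $z_k$, then FRF measurements are $(R-1,1+Ch)$-exciting for $G$.*

Part (b) covers sufficiently fine uniform and logarithmic grids.

### B. A robust frequency-domain fundamental lemma

For $0<\kappa<1$, write $\gamma=(1+\kappa)/(1-\kappa)$.

**Theorem 1.** *Let $G$ have order $n$ and no poles on $\mathbb T$, and let the inputs be $(r,\rho)$-exciting for $G$ with $r>2\gamma$. Let $G'\in\mathcal S_n$ have no pole at any $z_k$, and put*

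$$\eta=\max_k|(G(z_k)-G'(z_k))U_k|.$$

*If $\rho\eta\le\kappa\sigma(G)$, then $G'$ has no poles on $\mathbb T$ and*

$$\|G-G'\|_\infty\le\sqrt{\frac{r+1}{r-2\gamma}}\;\rho\eta. \tag{4}$$

The mechanism is that $G'$ needs all its $n$ poles to reproduce the samples, so none is left to create a resonance between them. The square root in (4) tends to one as $r$ grows. It does not depend on the order, the dimensions, the gain or the damping.

Like Lemma 1, the theorem describes trajectories. By controllability, each finite trajectory of $G$ is a segment of a square-summable two-sided trajectory $(u,y)$. By (4), $G'$ has a trajectory $(u,y')$ for which $\|y-y'\|_{\ell^2}/\|u\|_{\ell^2}$ is at most the right-hand side of (4). This bound does not involve the horizon.

The two systems can also exchange roles. Take $G$ to be a fitted model and $G'$ to be the unknown plant. Then $\eta$ is at most the fitting residual plus $\varepsilon$, and $\rho$ and $\sigma(G)$ are computed from the model. In this way, Theorem 1 validates a model at all frequencies, assuming only that the plant has no more states than the model.

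### C. The noise threshold

**Theorem 2.** *Let $G$ have order $n$ and no poles on $\mathbb T$.*

*(a) Let $0<\kappa<1$, $\varepsilon\le\kappa\sigma(G)/2$ and $R\ge4/(1-\kappa)^2$. For any FRF measurements on $Z_R(G)$ that satisfy (1), every $G'\in\mathcal C$ has $n_u$ unstable poles and*

$$\|G-G'\|_\infty\le2\varepsilon/\sqrt\kappa.$$

*Moreover, one LTI controller stabilizes every member of $\mathcal C$.*

*(b) Let $\varepsilon>\sigma(G)/2$. For any finite set of frequencies in $[0,\pi)$ and any inputs with $|U_k|\le1$, there are data satisfying (1) for which $\mathcal C$ is unbounded in $\|\cdot\|_\infty$ and no LTI controller stabilizes every member of $\mathcal C$.*

Part (b) follows quickly from [18]. The content of the theorem is that this obstruction is the only one, even for a sparse spectrum. The constants are small: Theorem 1 with $\kappa=1/2$ and $r=9$ shows that $5n$ frequencies already give a uniform band and a common controller for $\varepsilon=\sigma(G)/4$.

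The linear growth in $n$ is necessary. For a scalar plant and at most $n/2$ frequencies, some nonzero system with the denominator of $G$ vanishes at every $z_k$, and any multiple of it can be added to $G$.

### D. Choosing frequencies without knowing the plant

The set $Z_R(G)$ depends on the plant through its delay. The next lemma shows that a rough model determines the delay within a constant factor at every frequency.

**Lemma 3.** *Let $G$ have order $n$ and no poles on $\mathbb T$. If $G'\in\mathcal S_n$ and $\|G-G'\|_\infty\le\kappa\sigma(G)$ with $0<\kappa<1$, then*

$$\gamma^{-1}\tau_G\le\tau_{G'}\le\gamma\,\tau_G\quad\text{on }\mathbb T.$$

Both bounds are attained by $G=1/z$ and $G'=(1-\kappa^2)/(z-\kappa)$. As a consequence of the lemma, one experiment serves a whole neighbourhood of a model.

**Theorem 3.** *Let $G_0$ have order $n$ and no poles on $\mathbb T$, let $0<\kappa<1$, and let $R\ge4/(1-\kappa)^2$. If $G_1,G_2\in\mathcal S_n$ are both within $\kappa\sigma(G_0)$ of $G_0$ at the points of $Z_R(G_0)$, then*

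$$\left(1-\frac{8\pi}{(1-\kappa)R}\right)\|G_1-G_2\|_\infty\le\max_{z\in Z_R(G_0)}|G_1(z)-G_2(z)|.$$

The hypothesis holds throughout $\mathcal C$ if $\max_k|Y_k-G_0(z_k)|+\varepsilon\le\kappa\sigma(G_0)$, which can be read off from the data. For large $R$, the diameter of $\mathcal C$ is then at most slightly more than $2\varepsilon$, even if the error of $G_0$ is far larger.

For stable plants, no initial model is needed. For $0<t\le1$, let $G_t(z)=G(z/t)$, whose $k$-th Markov parameter is that of $G$ multiplied by $t^k$. Decreasing $t$ multiplies the Hankel matrix on both sides by contractions. Hence $\sigma(G_t)$ is nondecreasing in $t$, and it tends to $\sigma(G)$ as $t\to1$. If $\sigma(G)>12\varepsilon$, we may therefore define the *visibility horizon*

$$L=\min\{2^i:\ i\ge1,\ \sigma(G_{1-2^{-i}})\ge12\varepsilon\}. \tag{5}$$

It is the time scale on which all $n$ modes rise above the noise, and it can be much shorter than the settling time.

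**Adaptive experiment.** Let $K=C_0\,n\log(2n)$, with $C_0$ a sufficiently large absolute constant. Start with $h=1/2$ and the constant function $\psi=2n/h$. Repeat the following steps, with $t=1-h$.

1. Take FRF measurements on a grid such that $\int_I\psi\,d\omega\le1/(2K)$ for every arc $I$ between neighbouring points.
2. Choose any stable $\hat G\in\mathcal S_n$ that is consistent with all measurements so far. Call the round *successful* if $\hat G$ has order $n$ and $\sigma(\hat G_t)\ge8\varepsilon$.
3. If the round is successful and $h\|\tau_{\hat G_t}\|_\infty\le1/6$, return $\hat G$.
4. Set $\psi=12\tau_{\hat G_t}$ after a successful round, and $\psi=4n/h$ otherwise. Halve $h$.

**Theorem 4.** *Let $G\in\mathcal S_n$ be stable, and let the measurement errors be arbitrary subject to (1), with $\varepsilon>0$. Whenever the experiment stops, $\|G-\hat G\|_\infty\le3\varepsilon$. If $G$ has order $n$ and $\sigma(G)>12\varepsilon$, then it stops after at most*

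$$C\,n^2\log(2n)\,\bigl(L+\log(n/\delta)\bigr) \tag{6}$$

*measurements, where $\delta=1-\max_i|\lambda_i|$.*

The experiment uses only $n$ and $\varepsilon$, and knows neither $L$ nor $\delta$. The bound (6) counts measurements. Step 2 is a nonconvex fitting problem, and we do not bound its computational cost.

## IV. Applications

### A. FRF reconstruction by least squares

With a rough model available, nonconvex fitting can be avoided, also for unstable plants. Form the spaces $\mathcal K_r$ from $G_0$, and take FRF measurements on $Z_{20}(G_0)$, that is, at $10n$ frequencies. Put $w_k=1/(20\tau_{G_0}(z_k))$ and $\|f\|_w^2=\sum_kw_k|f(z_k)|^2$.

For $x\in\mathcal K_{16}^p$, let $\Lambda x\in\mathcal K_{16}^m$ be the least-squares fit to the values $x(z_k)Y_k$ in the norm $\|\cdot\|_w$. The residual of this fit is linear in $x$. Let $\hat N$ be the orthogonal complement of its $n$ leading right singular vectors. For $\zeta\in\mathbb T$ and a row $v$, take the $x\in\hat N$ of least norm with $x(\zeta)=v$, and define

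$$v\hat G(\zeta)=(\Lambda x)(\zeta).$$

**Proposition 1.** *Let $G_0$ have order $n$ and no poles on $\mathbb T$. If $G\in\mathcal S_n$, $\|G-G_0\|_\infty\le\sigma(G_0)/4$ and $\varepsilon\le\sigma(G_0)/12$, then $\hat G$ is well defined and $|\hat G(\zeta)-G(\zeta)|\le5\varepsilon$ for all $\zeta\in\mathbb T$.*

### B. Plants of unknown order

If the order is overestimated, or some modes lie below the noise, a uniform bound can fail as in Theorem 2(b). The failure is, however, confined to a small set.

**Proposition 2.** *Let $G$ have no poles on $\mathbb T$ and at least $n_0$ Hankel singular values of size $\sigma_0$ or more. Let the inputs be $(r,\rho)$-exciting for $G$. Let $G'$ have any order $n'$ and no pole at any $z_k$, and define $\eta$ as in Theorem 1. Suppose that $\rho\eta\le\kappa\sigma_0$ and $\theta=\kappa+r^{-1/2}<1$. Then*

$$|G-G'|\le\frac{2\rho\eta}{\sqrt{1-\theta^2}}\ \text{ on }\mathbb T\setminus X,\qquad\text{where}\quad \frac r{2\pi}\int_X\tau_G\,d\omega\le\frac{2(n'-n_0)}{1-\theta^2}.$$

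In the measure $r\tau_G\,d\omega/2\pi$, each gap of $Z_{r+1}(G)$ has size $r/(r+1)$. For fixed $\theta$, each unexplained state can thus spoil only the equivalent of a bounded number of gaps.

### C. Example

Consider the resonator

$$G(z)=\frac{\beta(z^2-1)}{z^2-2\varrho z\cos\varphi+\varrho^2},\qquad \varrho=1-\delta\in[\tfrac12,1),\quad \varphi\in[\tfrac\pi3,\tfrac{2\pi}3].$$

First let $\beta=(1-\varrho^2)/2$. Then $G=(1-1/b)/2$, so $\|G\|_\infty=1$ and $\sigma(G)=1/2$. The noise threshold is $1/4$ for every $\delta$. For $\varepsilon=1/8$, ten frequencies show that every consistent system is stable and within $\sqrt{10/3}/4<0.46$ of $G$.

Finding this resonance without a model is expensive. Since $|G(e^{j\omega})|\le C\delta/|\omega-\varphi|$ on $[0,\pi)$, any $M$ zero readings with $M+1\le c\varepsilon/\delta$ are consistent both with the zero system and with a resonator in the largest gap. For small $\varepsilon$, every deterministic procedure with the guarantee of Theorem 4 therefore needs at least $c\varepsilon/\delta-1$ measurements in the worst case. On the other hand, $G_t$ has two well-separated poles with residues of order $\delta$, so $\sigma(G_t)$ is of order $\delta/(\delta+1-t)$ and $L=O(1+\varepsilon/\delta)$. The linear term $L$ in (6) is thus necessary.

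Now let $\beta=1$. By compactness, $\sigma(G_{1/2})$ is bounded below, so $L=2$ for small $\varepsilon$. The adaptive experiment then uses $O(\log(1/\delta))$ measurements. A fixed grid of $M$ points has a gap of length at least $c/M$ in $[\pi/3,2\pi/3]$. Moving $\varphi$ by $\delta$ from the centre of this gap changes the samples by $O(\delta M^2)$, but changes $G$ by order $1/\delta$. A fixed grid therefore needs at least order $\sqrt{\varepsilon/\delta}$ points.

## V. Conclusions

We determined the noise limit of frequency-domain data for plants of known order without poles on the unit circle. The limit is half the smallest Hankel singular value, and a number of well-placed frequencies proportional to the order attains any fixed fraction of it. For stable plants and noise below one twelfth of that singular value, suitable frequencies can be found adaptively, with a guaranteed stopping rule. The optimal power of $n$ in (6), and an adaptive experiment for unstable plants, remain open.

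## Appendix - Proofs

### A. Preliminaries

**(P1) Blocks and kernels.** We have the orthogonal decompositions $\mathcal K_r=\bigoplus_{\ell=0}^{r-1}b^\ell\mathcal K_1$ and $L^2=\bigoplus_{\ell\in\mathbb Z}b^\ell\mathcal K_1$. We call the summands *blocks*. The reproducing kernel of $\mathcal K_r$ at $\zeta\in\mathbb T$ is

$$k_\zeta(z)=\frac{1-\overline{b(\zeta)}^{\,r}b(z)^r}{1-\bar\zeta z},\qquad\|k_\zeta\|^2=r\tau(\zeta).$$

Thus $|f(\zeta)|^2\le r\tau(\zeta)\|f\|^2$ for rows $f$ with entries in $\mathcal K_r$.

**(P2) Prescribing a value.** Let $N\subset\mathcal K_r^p$ be a subspace. Suppose that $|e(\zeta)|^2\le q\tau(\zeta)\|e\|^2$ for all $e\in\mathcal K_r^p\ominus N$, with $q<r$. Then every unit row $v$ equals $x(\zeta)$ for some $x\in N$ with

$$\|x\|^2\le\frac1{(r-q)\tau(\zeta)}.$$

Indeed, the evaluation map $T$ at $\zeta$ satisfies $TT^*=r\tau(\zeta)I$, so $TP_NT^*\succeq(r-q)\tau(\zeta)I$.

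**(P3) Angles.** The bound $\|P_Ex\|\le\kappa\|x\|$ on $F^\perp$ is equivalent, by taking adjoints, to $\operatorname{dist}(e,F)\le\kappa\|e\|$ on $E$. Suppose it holds with $\kappa<1$ and $\dim F\le\dim E<\infty$. Then $P_F:E\to F$ is bounded below by $\sqrt{1-\kappa^2}$ and is therefore bijective. Its adjoint has the same lower bound, so $\operatorname{dist}(f,E)\le\kappa\|f\|$ on $F$.

**(P4) Annihilators.** For a system $G'$ of order $n'$, the subspace

$$N_{G'}(s)=\{x\in\mathcal K_s^p:\ xG'\in\mathcal K_s^m\}$$

has codimension at most $n'$. To see this, take a minimal realization $(A',B',C',D')$ and write $x=P/d^s$ with $P=\sum_iP_iz^i$. Under the $n'$ linear conditions $\sum_iP_iC'(A')^i=0$, the row $PG'$ is a polynomial of degree at most $\deg P$.

**(P5) The Hankel bound.** Factor $b=b_sb_u$ according to the stable and unstable poles of $G$. Both $b_s$ and $b_sG$ are polynomials of degree at most $n$ divided by $d$. Therefore

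$$b_s(xG-y)\in\mathcal K_{r+1}^m\qquad\text{for }x\in\mathcal K_r^p,\ y\in\mathcal K_r^m. \tag{7}$$

Let $E^s$ and $E^u$ be the orthogonal complements of the kernels of $H_G^s$ and $H_G^u$ in their domains. The function $b_sG$ is analytic in the disc, and $G/b_u$ is analytic outside it, including at infinity. Hence, entrywise,

$$E^s\subset H^2\ominus b_sH^2,\qquad E^u\subset\bar b_u(H^2\ominus b_uH^2).$$

For an integer $\ell\ge1$, it follows that $E(\ell)=E^s\oplus b^\ell E^u$ is an orthogonal sum of dimension $n$. It is contained in the sum of the first and last blocks of $\mathcal K_\ell^p$. Applying (P1) to $b_s$ and $b_u$ separately, followed by the Cauchy–Schwarz inequality, gives

$$|e(\zeta)|^2\le\tau(\zeta)\|e\|^2\qquad\text{for }e\in E(\ell). \tag{8}$$

Finally, let $x\in\mathcal K_\ell^p$ and $y\in\mathcal K_\ell^m$. Projecting $xG-y$ onto $(H^2)^\perp$ and onto $b^\ell H^2$ removes $y$, so

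$$\|xG-y\|^2\ge\|H_G^sx\|^2+\|H_G^u(\bar b^\ell x)\|^2\ge\sigma(G)^2\|P_{E(\ell)}x\|^2. \tag{9}$$

**(P6) Bernstein's inequality.** By [17], a proper scalar rational function $f$ without poles on $\mathbb T$ satisfies $|f'|\le\tau_f\|f\|_\infty$ on $\mathbb T$. Multiplying by constant unit vectors, we obtain, for systems without poles on $\mathbb T$,

$$\left|\frac d{d\omega}(G_1-G_2)\right|\le(\tau_{G_1}+\tau_{G_2})\|G_1-G_2\|_\infty.$$

### B. Proof of Lemma 2

(a) The argument of $b^R$ increases strictly by $2\pi Rn$ around $\mathbb T$, so $Z_R(G)$ has $Rn$ points. This set is closed under conjugation and omits $-1$, which gives the number of frequencies. By (P1), the kernels of $\mathcal K_R$ at these points are orthogonal, and they form a basis because $\dim\mathcal K_R=Rn$. Parseval's identity gives Clark's formula

$$\|f\|^2=\sum_k\frac{|f(z_k)|^2}{R\tau(z_k)},\qquad f\in\mathcal K_R. \tag{10}$$

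This proves (3) with $\rho=1$.

(b) Put $s=s(\zeta)=1/(8R\nu(\zeta))\le1/8$. On the disc $D(\zeta,2s)$, the $i$-th factor of $b$ has modulus at most $1+4|z-\zeta|/|\zeta-a_i|$. Hence $|b^R|\le e$ there. Every $f\in\mathcal K_R$ can be written as

$$f(z)=b(z)^Rz^{-1}\overline{g(1/\bar z)},\qquad g\in\mathcal K_R,\quad\|g\|=\|f\|.$$

On $D(\zeta,2s)$, therefore, $|f(z)|\le e\,(f^*+g^*)(z/|z|)$, where the star denotes the radial maximal function. The area mean-value inequality gives

$$\sup_{D(\zeta,s)}|f|\le C\,\mathcal M(f^*+g^*)(\zeta),$$

with $\mathcal M$ the Hardy–Littlewood maximal operator.

Let $\pi(\zeta)$ be the sample point nearest to $\zeta$, so that $|\pi(\zeta)-\zeta|\le8hs$. The Schwarz lemma and the $L^2$ bounds for the two maximal functions yield $\|f\circ\pi-f\|\le Ch\|f\|$. Now take $w_k$ to be the normalized measure of $\{\zeta:\pi(\zeta)=z_k\}$, divided by $(1-Ch)^2$. ∎

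### C. Proof of Theorem 1

Let $1\le s\le r$ and $x\in N_{G'}(s)$. By (9), (7) and (3),

$$\sigma(G)\|P_{E(s)}x\|\le\|x(G-G')\|\le\rho\eta\|x\|. \tag{11}$$

Put $F(s)=\mathcal K_s^p\ominus N_{G'}(s)$. By (P4), $\dim F(s)\le n=\dim E(s)$. Hence (11) and (P3) give

$$\operatorname{dist}(e,E(s))\le\kappa\|e\|\qquad\text{for }e\in F(s). \tag{12}$$

In particular, at most a fraction $\kappa^2$ of the energy of $e$ lies outside its first and last blocks.

We apply this to nested windows. Let $e=\sum_{\ell=0}^{r-1}b^\ell e_\ell\in F(r)$ have norm one, with $e_\ell\in\mathcal K_1^p$, and put

$$S_i=\sum_{\ell=i}^{r-1-i}\|e_\ell\|^2,$$

where empty sums are zero. If $s=r-2i\ge1$, then $b^iN_{G'}(s)\subset N_{G'}(r)$. Consequently, the window $\sum_{\ell=i}^{r-1-i}b^{\ell-i}e_\ell$ belongs to $F(s)$. By (12), $S_{i+1}\le\kappa^2S_i$, and so $S_i\le\kappa^{2i}$.

The Cauchy–Schwarz inequality and summation by parts now give

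$$\begin{aligned}\Big(\sum_\ell\|e_\ell\|\Big)^2&\le2\Big(\sum_{i\ge0}\sqrt{S_i-S_{i+1}}\Big)^2\le\frac2{1-\kappa}\sum_{i\ge0}\kappa^{-i}(S_i-S_{i+1})\\&=\frac2{1-\kappa}\Big(1+(1-\kappa)\sum_{i\ge1}\kappa^{-i}S_i\Big)\le2\gamma.\end{aligned}$$

By (P1), $|e(\zeta)|^2\le2\gamma\tau(\zeta)$ at every $\zeta\in\mathbb T$. Thus (P2) applies to $N_{G'}(r)$ with $q=2\gamma$.

Fix $\zeta$. There is a square matrix $X$ with rows in $N_{G'}(r)$ and $X(\zeta)=I$, so $G'=X^{-1}(XG')$ is analytic at $\zeta$. For a unit row $v$, take $x$ as in (P2). Then (7), (P1) and (11) give

$$|v(G-G')(\zeta)|^2\le(r+1)\tau(\zeta)\,\rho^2\eta^2\|x\|^2\le\frac{r+1}{r-2\gamma}\,\rho^2\eta^2.\qquad∎$$

### D. Proof of Theorem 2

We use two results of Glover.

- A stable system $G$ has a stable approximant of lower order with error $\sigma(G)$ in $\|\cdot\|_\infty$ [18].
- If $\alpha$ is smaller than every Hankel singular value of the unstable part of $G$, then one controller stabilizes all $G'$ with $n_u$ unstable poles and $\|G-G'\|_\infty\le\alpha$ [19].

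Both carry over to discrete time by the bilinear transformation. If this produces a controller, or below an unstable approximant, with a pole at infinity, we substitute $(z+t)/(1+tz)$ for $z$ with small real $t$. This restores properness and preserves the strict inequalities that we use.

(a) Apply Theorem 1 with $r=R-1$, $\rho=1$ and $\eta\le2\varepsilon$. Since $1+2\gamma=(3+\kappa)/(1-\kappa)\le(1-\kappa)R$, we have $r>2\gamma$ and

$$\frac{r+1}{r-2\gamma}\le\frac1\kappa. \tag{13}$$

Hence $\|G-G'\|_\infty\le2\varepsilon/\sqrt\kappa\le\sqrt\kappa\,\sigma(G)$ on $\mathcal C$. The remaining claims follow from (2) and [19], with the zero controller if $n_u=0$.

(b) Split $G$ into a stable part $G_s$ and an unstable part $G_u$. Apply [18] to $G_s(z)$ or to $G_u(1/z)$, whichever has the singular value $\sigma(G)$. This gives $G_*\in\mathcal S_{n-1}$ with $\|G-G_*\|_\infty<2\varepsilon$. The data $Y_k=\frac12(G+G_*)(z_k)U_k$ satisfy (1) strictly for both systems.

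Let $J$ be a fixed real matrix of rank one, and consider

$$G_{\beta,\lambda}=G_*+\frac{\beta J}{z-\lambda}\in\mathcal S_n.$$

No $z_k$ equals $-1$. For a fixed small $\beta\ne0$, these systems therefore remain in $\mathcal C$ as $\lambda\to-1$, while their norms diverge.

Next fix $\lambda>1$ that is not a pole of $G_*$. Again $G_{\beta,\lambda}\in\mathcal C$ for small $\beta$. The parallel realization, with $\beta$ in its output matrix, is minimal for $\beta\ne0$, and its feedthrough does not depend on $\beta$. For any controller giving a well-posed loop, the closed-loop state matrix is continuous in $\beta$ and has the eigenvalue $\lambda$ at $\beta=0$. The loop is thus unstable for small $\beta\ne0$. ∎

### E. Proof of Lemma 3

By (2), both systems have $n_s$ stable poles. The kernels of $H_G^s$ and $H_{G'}^s$ are $H^2\Psi$ and $H^2\Psi'$, where $\Psi$ and $\Psi'$ are square rational inner matrices. The zeros of their determinants are the respective stable poles, with multiplicity [22].

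For $x\in H^2\Psi'$, we have

$$\sigma(G)\operatorname{dist}(x,H^2\Psi)\le\|H_G^sx\|=\|H_{G-G'}^sx\|\le\kappa\sigma(G)\|x\|.$$

So the Hankel operator with symbol $\Psi'\Psi^{-1}$ has norm at most $\kappa$. Nehari's theorem for rational symbols [18], [22] provides a rational matrix $O$, analytic on the closed disc, such that $\Phi=\Psi'-O\Psi$ satisfies $\|\Phi\|_\infty\le\kappa$.

For complex $s$ with $|s|<1/\kappa$, the function $\det(\Psi'-s\Phi)$ has no zeros on $\mathbb T$. It therefore has exactly $n_s$ zeros $\mu_i(s)$ in the disc. At $s=0$, these are the stable poles of $G'$. At $s=1$, the determinant is $\det O\det\Psi$, so they are the stable poles of $G$.

Fix $\zeta\in\mathbb T$. By the argument principle, $\sum_i(\zeta+\mu_i(s))/(\zeta-\mu_i(s))$ is holomorphic in $s$. Its real part

$$\sum_i\frac{1-|\mu_i(s)|^2}{|\zeta-\mu_i(s)|^2}$$

is thus nonnegative and harmonic for $|s|<1/\kappa$. By Harnack's inequality, its values at $0$ and $1$ differ by a factor of at most $\gamma$. The same argument for $G(1/z)$ and $G'(1/z)$ treats the unstable poles, and adding the two estimates proves the lemma. ∎

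### F. Proof of Theorem 3

Theorem 1 and (13) give $\|G_i-G_0\|_\infty\le\sqrt\kappa\,\sigma(G_0)$ for $i=1,2$. By Lemma 3,

$$\tau_{G_1}+\tau_{G_2}\le2\,\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\,\tau_{G_0}\le\frac{8\tau_{G_0}}{1-\kappa}.$$

Every point of $\mathbb T$ is joined to $Z_R(G_0)$ by an arc on which $\int\tau_{G_0}\,d\omega\le\pi/R$. Integrate (P6) along such an arc, starting at a maximizer of $|G_1-G_2|$. ∎

### G. Proof of Theorem 4

We first prove a Remez-type inequality that allows poles which the grid does not resolve.

**Lemma 4.** *Let $f$ be a proper scalar rational function whose poles, with multiplicity, are among at most $2n$ points $\lambda_i$ of the open disc. Let $0<h\le1/2$ and $t=1-h$, and put*

$$p_i(\zeta)=\frac{1-|t\lambda_i|^2}{|\zeta-t\lambda_i|^2},\qquad\phi=\sum_ip_i.$$

*Suppose that $|f|\le\eta$ on a grid in $\mathbb T$ whose arcs satisfy $\int_I\phi\,d\omega\le1/K$. Then $\|f_t\|_\infty\le2\eta$.*

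*Proof.* Suppose otherwise, and scale so that $\|f_t\|_\infty=1$ and $\eta<1/2$. Let $B$ be the Blaschke product with zeros $t\lambda_i$. Since $f_tB$ is analytic in the disc, $|f(\zeta)|\le|B(t\zeta)|^{-1}$ on $\mathbb T$. For the same reason, Cauchy's formula gives

$$f_t'(w)=-\frac1{2\pi j}\oint_{\mathbb T}f_t(\xi)\left(\frac{1-B(\xi)/B(w)}{w-\xi}\right)^2d\xi$$

for $|w|>1$. By analytic continuation, this holds wherever $B(w)\ne0$. For $|w|<1$, the function $(B(\xi)-B(w))/(\xi-w)$ has squared norm $(1-|B(w)|^2)/(1-|w|^2)$. Hence

$$|f'(\zeta)|\le\frac{|B(t\zeta)|^{-2}-1}h,\qquad\zeta\in\mathbb T. \tag{14}$$

We have $|B(t\zeta)|^{-2}=\prod_i(1+q_i)$, where

$$q_i=\frac{(1-t^2)(1-|t\lambda_i|^2)}{t^2|\zeta-\lambda_i|^2}.$$

If $|\zeta-\lambda_i|\ge h$, then $q_i\le32hp_i(\zeta)$. If $|\zeta-\lambda_i|<h$, then $hp_i(\zeta)\ge1/4$ and $q_i\le32h^2/|\zeta-\lambda_i|^2$. Together, these cases give

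$$\log^+|f(\zeta)|\le Ch\phi(\zeta)\log K+\sum_i\log^+\frac h{K|\zeta-\lambda_i|}. \tag{15}$$

Where $h\phi<1/4$, only the first case occurs, and (14) gives $|f'|\le C\phi$. On a grid arc with $h\phi<1/4$ throughout, we therefore have $|f|\le1/2+C/K\le3/4$.

Let $S$ be the union of the grid arcs on which $|f|$ exceeds $3/4$ somewhere. Each contains two solutions of $|f|^2=9/16$, and this equation has at most $4n$ solutions on $\mathbb T$. So $S$ consists of at most $2n$ arcs. Each of them contains a point with $\phi\ge1/(4h)$. Since $|\zeta-t\lambda_i|\ge h$ on $\mathbb T$, we have $\phi\ge1/(16h)$ within distance $h$ of that point. As $K>16$, the arc has length at most $16h/K$. Thus

$$|S|\le\frac{32nh}K,\qquad\int_S\phi\,d\omega\le\frac{2n}K.$$

Each summand in (15) has integral at most $Ch/K$ over $\mathbb T$, and it follows that

$$\int_S\log^+|f|\,d\omega\le\frac{Cnh\log K}K.$$

Choose $z_0$ with $|z_0|=1/t$ and $|f(z_0)|=1$. The exterior Poisson kernel at $z_0$ is at most $2/h$, so $S$ has harmonic measure at most $1/2$. Since $\log|f|$ is subharmonic outside the disc, including at infinity,

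$$0=\log|f(z_0)|\le\frac12\log\frac34+\frac{Cn\log K}K.$$

For $K=C_0n\log(2n)$ with $C_0$ large, the right-hand side is negative, a contradiction. ∎

*Proof of the theorem.* Call a system a *candidate* if it is stable, belongs to $\mathcal S_n$, and is consistent with the measurements taken so far. The plant is always a candidate, so Step 2 is feasible. We claim that, in every round, all candidates $G'$ satisfy

$$\tau_{G'_t}\le\psi. \tag{16}$$

The bound $\tau_{G'_t}\le2n/h$ always holds. This proves (16) in the first round and after an unsuccessful round.

Assume (16) in the current round, and let $G'$ be a candidate after Step 1. Apply Lemma 4 to $\hat G-G'$, multiplied on both sides by constant unit vectors. Here $\phi\le2\psi$ and $\eta=2\varepsilon$, so

$$\|\hat G_t-G'_t\|_\infty\le4\varepsilon. \tag{17}$$

If the round is successful, Lemma 3 with $\kappa=1/2$ gives

$$\tfrac13\tau_{\hat G_t}\le\tau_{G'_t}\le3\tau_{\hat G_t}. \tag{18}$$

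For $t'=1-h/2$ and $|\lambda|<1$, we have $|\zeta-t\lambda|\le2|\zeta-t'\lambda|$. Hence $\tau_{G'_{t'}}\le4\tau_{G'_t}\le12\tau_{\hat G_t}$, which is (16) for the next round.

Suppose that the experiment stops. By (18), $h\tau_{G'_t}\le1/2$ for every candidate, so each of its poles satisfies $1-|t\lambda|\ge2h$. It follows that $|\zeta-\lambda|\ge|\zeta-t\lambda|/2$, and therefore $\tau_{G'}\le4\tau_{G'_t}\le4\psi$. Integrating (P6) over a grid arc gives

$$\|G-\hat G\|_\infty\le2\varepsilon+\frac4K\|G-\hat G\|_\infty.$$

Since $K\ge12$, the error is at most $3\varepsilon$.

It remains to count measurements. Once $1/h\ge L$, equations (5), (17) and (2) show that every round is successful. By (18), we then have $\tau_{\hat G_t}\le3\tau_{G_t}\le6n/\delta$. The experiment thus stops at the latest when $1/h\ge\max\{L,36n/\delta\}$.

A round needs $O(K\int_{\mathbb T}\psi\,d\omega)$ measurements. Rounds with $\psi=2n/h$ occur only for $1/h\le L$, and together they cost $O(KnL)$. Every other round costs $O(Kn)$, because the delay has mean $n$. Adding these costs gives (6). ∎

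### H. Proof of Proposition 1

Here $b$, $\tau$ and $E(16)$ refer to $G_0$. Let $F$ and $F_0$ be the ranges of $H_G^s$ and $H_{G_0}^s$. They have equal dimension by (2), and $\operatorname{dist}(g,F)\le\|g\|/4$ for $g\in F_0$. By (P3), the same holds with $F$ and $F_0$ exchanged.

The map $g\mapsto P_-(bg)$ is a contraction that annihilates $F_0$ and leaves $F$ invariant. Its norm on $F$ is therefore at most $1/4$. The same argument applies to $g\mapsto P_+(\bar bg)$ on the range of $H_G^u$.

For $x\in\mathcal K_{16}^p$, expand $f=xG-\Lambda x=\sum_{\ell\in\mathbb Z}b^\ell f_\ell$. The preceding bounds give, for $i\ge0$,

$$\|f_{-1-i}\|\le4^{-i}\|P_-f\|,\qquad\|f_{16+i}\|\le4^{-i}\|P_{b^{16}H^2}f\|.$$

The norms of the blocks outside $-2\le\ell\le17$ thus sum to at most $\sqrt2\|f\|/12\le\|f\|/8$. Formula (10) applies to the twenty central blocks together, and to each other block separately. Hence

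$$\|f\|_w\ge\tfrac34\|f\|,\qquad|f(\zeta)|\le\big(\sqrt{20}+\tfrac18\big)\sqrt{\tau(\zeta)}\,\|f\|. \tag{19}$$

On $N_G(16)$, which has codimension at most $n$, the least-squares residual is at most $\varepsilon\|x\|$. By the min-max principle, the same holds on $\hat N$. For $x\in\hat N$, we obtain $\|f\|_w\le2\varepsilon\|x\|$ and so $\|f\|\le\frac83\varepsilon\|x\|$. By (9),

$$\sigma(G_0)\|P_{E(16)}x\|\le\|x(G_0-G)\|+\|f\|\le\tfrac12\sigma(G_0)\|x\|.$$

By (P3), (8) and (P1), every unit $e\in\mathcal K_{16}^p\ominus\hat N$ satisfies $|e(\zeta)|\le(1+\frac12\sqrt{16})\sqrt{\tau(\zeta)}$. So (P2) applies with $q=9$. Combining it with (19) bounds the error by

$$\frac83\cdot\frac{\sqrt{20}+1/8}{\sqrt7}\,\varepsilon\le5\varepsilon.\qquad∎$$

### I. Proof of Proposition 2

Let $E_0\subset E(r)$ be spanned by the singular vectors, shifted as in (P5), of the $n_0$ largest Hankel singular values. As in (9) and (11),

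$$\sigma_0\|P_{E_0}x\|\le\|x(G-G')\|\le\rho\eta\|x\|\qquad\text{for }x\in N_{G'}(r).$$

Let $F=\mathcal K_r^p\ominus N_{G'}(r)$, $F_1=P_FE_0$ and $F_2=F\ominus F_1$. Every $e\in E_0$ is within $\kappa\|e\|$ of $F_1$. By (P3), $\dim F_1=n_0$, and every $e\in F_1$ is within $\kappa\|e\|$ of $E_0$. Hence (8) and (P1) give

$$|e(\zeta)|\le(1+\kappa\sqrt r)\sqrt{\tau(\zeta)}\,\|e\|=\theta\sqrt{r\tau(\zeta)}\,\|e\|\qquad\text{for }e\in F_1.$$

Let $\chi=\sum_i|e_i|^2$ for an orthonormal basis $(e_i)$ of $F_2$. By (P4), the mean of $\chi$ is at most $n'-n_0$. The set

$$X=\{\zeta\in\mathbb T:\ \chi(\zeta)>\tfrac12(1-\theta^2)\,r\tau(\zeta)\}$$

therefore satisfies the stated measure bound.

For $\zeta\notin X$, the Cauchy–Schwarz inequality shows that (P2) applies to $N_{G'}(r)$ with $q=(1+\theta^2)r/2$. The last step of the proof of Theorem 1 then gives

$$|(G-G')(\zeta)|^2\le\frac{2(r+1)}{(1-\theta^2)r}\,\rho^2\eta^2\le\frac{4\rho^2\eta^2}{1-\theta^2}.\qquad∎$$
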